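\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\def\I{{\mathbb I}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}

\newtheorem{thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of a Local Loss: Selecting Among Posterior Estimators in Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Approximate Bayesian Computation (ABC), one can choose among $m$ posterior estimators by averaging their errors over simulations that fall near the observed data. We ask whether this is, on average, at least as good as choosing without looking at the observed data. We call the worst-case ratio of the two risks the price of localization, and study it for $d$ summary statistics. We show that (i) the price of a weighting kernel equals one exactly when the kernel is the density of a L\'evy process at an exponential time, (ii) the price is at least $m$ for the usual kernels, and for every square-integrable kernel once $d\ge4$, and (iii) the smallest price of a square-integrable kernel is one for $d\le 3$ and is $m(4/3)^{d/2}$, up to a universal constant, for $d\ge4$. The Gaussian kernel attains this order. Rejection ABC is the worst of all radially nonincreasing kernels: at every tolerance its price is exactly $1+(m-1)\tau_d$, where $\tau_d$ is the strict kissing number. Randomizing the center of the neighborhood removes the price.
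\end{abstract}

\section{Introduction}

Many scientific models are easy to simulate but have no tractable likelihood. Approximate Bayesian Computation (ABC) and related methods then supply several approximations to the posterior $f(\theta|x_o)$ at the observed data $x_o$, and the analyst must pick one without seeing the truth. \citet{ILP} propose to do so with a \emph{surrogate loss}: the integrated squared error of each estimator, averaged over simulated data within distance $\epsilon$ of $x_o$. They close by suggesting that unequal weights might improve on this accept/reject weighting.

Their rule has a simple competitor, which ignores $x_o$ and uses the estimator with the smallest error averaged over all simulated data. One would expect that looking near $x_o$ can only improve on this, at least on average over $x_o$ and with unlimited simulations. In this work we examine that expectation through three problems:
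\begin{enumerate}[label=(\roman*),nosep]
\item for which weights local selection is never worse than global selection,
\item how, for other weights, the damage grows with the number $m$ of estimators, and
\item which weights are best, and how rejection ABC compares with them.
\end{enumerate}

{\bf Existing Methodology.}
Under a H\"older condition of order $\beta$, Corollary 1 of \citet{ILP} bounds the excess loss of the selected estimator by a multiple of $\epsilon^\beta$ plus Monte Carlo error. This says little when $\epsilon$ cannot be made small, as is common with many summary statistics. Local validation is also used to choose among classifiers \citep{Woods,Stoehr} and regression procedures. In regression, \citet{Yang} studies selection at a point, and \citet{ZDY} prove that targeted cross-validation finds the candidate with the smallest weighted loss. Our question is whether that candidate is a good one to find. Recent work on localization in likelihood-free inference tunes the distance function for predictive performance \citep{WN} and does not address this question.

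The closest mathematical results come from other fields. On finite state spaces, \citet{Gea} and \citet{Dorst} characterize the forms of updating that never harm a decision maker. Our answer to (i) is a Euclidean counterpart of their results, and its proof adapts the classical resolvent argument of \citet{Hunt}; see also \citet{BF}. \citet{Ald1,Ald2} shows that the strict kissing number is the best uniform $L^1$ bound for averages over balls, which is closely related to our problem for two estimators and rejection weights. To compare two estimators we also use the maximum principle of \citet{Uga} and its connection with weak-type inequalities \citep{QV}. Sharp convolution inequalities were used to extend the bound $(4/3)^{d/2}$ on kissing numbers to general norms by \citet{ABV}. None of these works quantifies the harm done by selection among many candidates.

In this paper we do so. The central finding is that the harms caused by different candidates \emph{add up}: for a large class of kernels, the union bound over candidates is sharp to within an additive constant of one. Kernels escape this only if they have a sufficiently sharp peak, and from dimension four on no square-integrable kernel does. This leads to the optimal price over all square-integrable kernels, up to a universal constant, for every $m$ and $d$. We also find the exact price of rejection ABC.

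Section \ref{sec:methods} defines the price and states the results on (i)--(iii). Section \ref{sec:example} exhibits the effect in a Gaussian model, and Section \ref{sec:beyond} describes a remedy. All proofs are in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{The Price of a Surrogate Loss}

Let the summary statistics $X\in\R^d$ have an everywhere positive prior predictive density $f(x)$. Assume that the parameter space is a Euclidean set with nonempty interior and that $\E\int f^2(\theta|X)d\theta<\infty$. Let $\widehat f_1,\dots,\widehat f_m$, $m\ge2$, be fixed conditional densities, with losses and risks
\[
\ell_j(x)=\int(\widehat f_j(\theta|x)-f(\theta|x))^2d\theta,\qquad R_j=\E[\ell_j(X)]\in(0,\infty).
\]
A \emph{kernel} is a probability density $K$ on $\R^d$ with $K(-x)=K(x)$. We write $\widetilde K$ for its Fourier transform. The weighted surrogate loss is
\begin{equation}\label{eq:loss}
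L^K_{x_o}(\widehat f_j)=\frac{\int\ell_j(x)K(x_o-x)f(x)dx}{\int K(x_o-x)f(x)dx},
\end{equation}
which is finite for almost every $x_o$. The loss of \citet{ILP} with Euclidean distance corresponds to $K_{\rm ABC}(x)\propto\I(|x|<\epsilon)$.

Let $J(x_o)$ be the index that minimizes \eqref{eq:loss}, with ties going to the smallest index. For $X_o\sim f(x)$, define the \emph{price} of $K$ by
\[
C_m(K)=\sup_{\widehat f_1,\dots,\widehat f_m}\ \frac{\E[\ell_{J(X_o)}(X_o)]}{\min_jR_j}.
\]
Identical candidates show that $C_m(K)\ge1$. A price of one means that localization never hurts.

\begin{Lemma}\label{lem:reduction}
The price equals
\begin{equation}\label{eq:price}
\sup\ \frac{\sum_j\int_{S_j}g_j}{\min_j\int g_j},
\end{equation}
where the supremum is over nonzero integrable $g_1,\dots,g_m\ge0$, and $S_j$ is the set on which $j$ is the first minimizer of $l\mapsto K*g_l$. In particular, the price is the same for every model, every bandwidth, and every invertible linear transformation of the statistics.
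\end{Lemma}

\begin{remark}
The candidates are fixed before $x_o$ is seen, as when they are trained on prior simulations. The price refers to the exact surrogate loss. Our constructions count only points where the minimizer is unique, so the effect they describe persists as the validation sample grows.
\end{remark}

\subsection{Kernels That Never Hurt}

\begin{thm}\label{thm:free}
The following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $C_2(K)=1$;
\item $C_m(K)=1$ for every $m$;
\item $\widetilde K=1/(1+\Psi)$, where $\Psi$ is the characteristic exponent of a symmetric L\'evy process. That is, $K$ is the density of such a process at an independent standard exponential time.
\end{enumerate}
\end{thm}

Brownian motion gives the Laplace kernel $e^{-|x|}/2$ for $d=1$, and the kernel $e^{-|x|}/(4\pi|x|)$ for $d=3$.

\subsection{Dependence on the Number of Estimators}

The harm that a single competitor can do is measured by
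\[
\kappa(K)=\sup\Big\{\int_{\{K*g<K*h\}}g\ :\ g,h\in L^1,\ g,h\ge0,\ \int h=1\Big\}.
\]
One might hope that competitors get in each other's way, since each must beat all the others to be selected. The next theorem shows that they need not. It uses the smoothness condition
\begin{equation}\label{eq:S}
\int|\widetilde K(\xi)|\,(1+|\xi|)^{2-d}\,d\xi<\infty .
\end{equation}
The Gaussian kernel satisfies \eqref{eq:S} in every dimension. By the Cauchy--Schwarz inequality, so does every $K\in L^2$ when $d\ge5$.

\begin{thm}\label{thm:linear}
Let $K$ be a kernel and $m\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item $C_m(K)\le1+(m-1)\kappa(K)$.
\item If \eqref{eq:S} holds, then $C_m(K)\ge(m-1)\kappa(K)$.
\item $C_m(K)\ge m$ in each of the following cases: \eqref{eq:S} holds; $d\ge4$ and $K\in L^2$; $d\ge2$ and $K$ is bounded and radially nonincreasing.
\end{enumerate}
\end{thm}

The proof places the errors of each estimator on its own thin slices of the data space. Slices of different estimators are so close that the surrogate loss can hardly tell them apart. The ranking is then decided by negligible errors elsewhere, which we arrange so that each estimator wins exactly where it is wrong.

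Theorems \ref{thm:free} and \ref{thm:linear} give a sharp transition in the Mat\'ern family $\widetilde K_s(\xi)=(1+|\xi|^2)^{-s/2}$, $s>0$.

\begin{Cor}\label{cor:matern}
For every $d$ and $m$, $C_m(K_s)=1$ if $s\le2$, and $C_m(K_s)\ge m$ if $s>2$.
\end{Cor}

{\bf Weights That Vary with the Observed Data.}
In practice the tolerance is often set to reach a given acceptance rate, and one may also use learned distances or importance weights. Replace $K(x_o-x)$ in \eqref{eq:loss} by a bounded $w(x_o,x)\ge0$ with $\chi_w(x_o):=\int w(x_o,x)f(x)dx>0$, and define $C_m(w)$ as before.

\begin{thm}\label{thm:general}
Suppose that $w$ is $C^1$ near a point $(a,a)$. Suppose also that, for some bounded $\varphi$, both $\chi_w$ and
\[
F(x_o)=\frac1{\chi_w(x_o)}\int\varphi(x)w(x_o,x)f(x)dx
\]
are $C^1$ near $a$, with $\nabla F(a)\ne0$. Then $C_m(w)\ge m$. If $f(x)$ is continuous, this applies to Euclidean rejection ABC at any fixed acceptance rate in $(0,1)$.
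\end{thm}

The hypothesis on $F$ says that the neighborhood moves with $x_o$. It cannot be dropped: averaging over the cell of a fixed partition is a conditional expectation, and so has price one.

\subsection{The Worst and the Best Kernel}

The strict kissing number $\tau_d$ is the largest number of unit vectors in $\R^d$ with all pairwise angles greater than $60^\circ$.

\begin{thm}\label{thm:abc}
For every $d$, $m$ and $\epsilon$,
\[
C_m(K_{\rm ABC})=1+(m-1)\tau_d .
\]
No radially nonincreasing kernel has a larger price.
\end{thm}

Since $\tau_1=2$, $\tau_2=5$ and $\tau_3=12$, the price with one, two and three statistics is $2m-1$, $5m-4$ and $12m-11$.

A useful surrogate loss must be estimated from simulations. The second moment of the weight $K(x_o-X)$, integrated over $x_o$, equals $\|K\|_2^2$. We therefore look for the best kernel in $L^2$, a class that contains all bounded kernels of any shape.

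\begin{thm}\label{thm:best}
If $d\le3$, then $\min_{K\in L^2}C_m(K)=1$. If $d\ge4$, then
\[
\max\Big\{m,\ \frac{m-1}{4}\Big(\frac43\Big)^{d/2}\Big\}\ \le\ \inf_{K\in L^2}C_m(K)\ \le\ 1+(m-1)\Big(\frac43\Big)^{d/2},
\]
and the Gaussian kernel satisfies the upper bound.
\end{thm}

For $d\ge4$ the Gaussian kernel is thus optimal within a factor of five, whatever $m$ is. Rejection ABC is worse by a factor of order at least $d^{3/2}$, because $\tau_d\ge c\,d^{3/2}(4/3)^{d/2}$ for a universal $c>0$ \citep{JJP,Ald2}.

\section{An Example with a Known Posterior}\label{sec:example}

The worst cases above are constructed for the purpose, but simple estimators are also affected. Let $\theta\sim N(0,1/2)$ and $X_1|\theta\sim N(\theta,1/2)$, and let $X_2,\dots,X_d$ be independent $N(0,1)$ nuisance statistics. Then $X\sim N(0,I_d)$, and the posterior is $N(x_1/2,1/4)$. Put $T(x)=(|x|^2-d)/\sqrt{2d}$ and consider two slightly biased estimators,
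\[
\widehat f_j(\cdot|x)=N\big(x_1/2+\delta(T(x)+c_j),\,1/4\big),\qquad c_1=0,\quad c_2=3 .
\]
Their losses are $\ell_j=2\pi^{-1/2}(1-e^{-\delta^2(T+c_j)^2})$. We select between them by rejection ABC at an acceptance rate of 1\%, the rate in the first experiments of \citet{ILP}.

Let $d\to\infty$, so that $|X_o|^2/d\to1$ in probability. Given $x_o$, acceptance is determined by
\[
Z=\frac{|X-x_o|^2-d-|x_o|^2}{\sqrt{6d}}=\frac{T(X)}{\sqrt3}-\frac{2\langle X,x_o\rangle}{\sqrt{6d}} .
\]
The pair $(T,Z)$ converges to a standard bivariate normal vector with correlation $1/\sqrt3$. In the limit, acceptance means that $Z$ is below its 1\% quantile, and
\[
\E[T\mid\text{accepted}]=-2.665\ldots/\sqrt3<-3/2 .
\]
As $\delta\to0$, the limiting surrogate losses become proportional to $\E[(T+c_j)^2\mid\text{accepted}]$, which is smaller for $j=2$. The limiting risks become proportional to $1+c_j^2$.

Hence, for small fixed $\delta$, the surrogate loss selects $\widehat f_2$ with probability tending to one, and the resulting risk is close to ten times that of $\widehat f_1$. The cause is that accepted simulations lie closer to the mode of $f(x)$ than observed data typically do.

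\section{Local Selection with a Random Center}\label{sec:beyond}

The loss \eqref{eq:loss} is the conditional expected loss given a \emph{noisy} observation of the data, but the rule evaluates it at the exact observation. This suggests adding the noise, as in noisy ABC \citep{FP} and randomly localized conformal prediction \citep{HB}.

Draw $Y=x_o+Z$ with $Z\sim K$. Then simulate $B'$ independent pairs $(\theta'_k,X'_k)$ from the density proportional to $K(Y-x)f(\theta,x)$, and let $\widehat J$ minimize the usual loss estimate
\begin{equation}\label{eq:est}
\widehat L_j=\frac1{B'}\sum_{k=1}^{B'}\Big(\int\widehat f_j^{\,2}(\theta|X'_k)d\theta-2\widehat f_j(\theta'_k|X'_k)\Big).
\end{equation}
Report $\widehat f_{\widehat J}(\cdot|x_o)$. The noise affects only which estimator is used.

\begin{prop}\label{prop:noisy}
If $\widehat f_j\le M$ for all $j$, then for every kernel and every dimension,
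\[
\E[\ell_{\widehat J}(X_o)]\le\min_jR_j+3M\sqrt{2\log m/B'} .
\]
\end{prop}

With $K_{\rm ABC}$, every accepted simulation is within $2\epsilon$ of $x_o$. The H\"older bias bound in Theorem 1 of \citet{ILP} therefore still holds, with $2\epsilon$ in place of $\epsilon$.

\section{Conclusions}

Validating near the observed data can multiply the risk by the number of candidates, and by a further factor that is exponential in the number of summary statistics. Changing the kernel removes the problem for up to three statistics. With four or more, no square-integrable kernel does, and the Gaussian is nearly the best available. A fixed partition or a random center avoids the problem in any dimension.

These are worst-case results, and the constructions behind the factor $m$ use small differences between surrogate losses. We have not determined how large a validation sample must be for that factor to appear. The exact constant in Theorem \ref{thm:best} also remains open.

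\appendix
\section{Proofs}

Measures are nonnegative unless stated otherwise. We say that $j$ \emph{wins} at a point if it is the unique minimizer there.

\subsection{Results on kernels with price one}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Put $g_j=\ell_jf$. The denominator of \eqref{eq:loss} does not depend on $j$, so the risk ratio is the ratio in \eqref{eq:price}. It remains to show that every finite measurable $\ell\ge0$ is the loss of some conditional density.

Let $q_n$ be uniform densities on shrinking balls in the parameter space, so that $\|q_n\|_2\to\infty$. For almost every $x$, take the first $n$ with $D(x):=\|q_n-f(\cdot|x)\|_2^2>\ell(x)$. With $t=\sqrt{\ell(x)/D(x)}$, the density $(1-t)f(\cdot|x)+tq_n$ has loss $\ell(x)$. The invariance statements follow by a change of variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Clearly (b) implies (a).

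\emph{(c) implies (b).} For $0<p<1$, let $\pi_p$ be the law of the process at an exponential time with mean $p$, so that $\widetilde\pi_p=1/(1+p\Psi)$. Comparing Fourier transforms gives $K=p\,\pi_p+(1-p)\pi_p*K$. Let $v=\min_jK*g_j$. Almost everywhere on $S_j$,
\[
v=K*g_j\ge p\,\pi_p*g_j+(1-p)\,\pi_p*v .
\]
Integrating over $S_j$ and summing over $j$ yields
\[
\sum_j\int_{S_j}\pi_p*g_j\le\int v\le\min_j\int g_j .
\]
As $p\to0$, $\pi_p\to\delta_0$ weakly, so $\pi_p*g_j\to g_j$ in $L^1$.

\emph{(a) implies (c).} Write $W\phi=K*\phi$ for real $\phi\in L^1$. Applying (a) to $g_1=\phi^+$ and $g_2=\phi^-$ gives $\int_{\{W\phi>0\}}\phi\ge0$, which is also trivially true if either part vanishes. Hence, for $\lambda\ge0$,
\[
\lambda\|(W\phi)^+\|_1\le\int_{\{W\phi>0\}}(\phi+\lambda W\phi)\le\|(\phi+\lambda W\phi)^+\|_1 ,
\]
and likewise for negative parts. Whenever $I+\lambda W$ is invertible on $L^1$, the operator $Q_\lambda=\lambda W(I+\lambda W)^{-1}$ is therefore a positive contraction, and $(I+\lambda W)^{-1}=I-Q_\lambda$ has norm at most $2$. Since $\|W\|=1$, invertibility extends from $\lambda$ to $[\lambda,\lambda+1/2)$. Starting from $0$, it holds for all $\lambda\geq0$.

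Now $Q_\lambda$ is convolution with $k_\lambda=\lambda(I+\lambda W)^{-1}K$. Thus $k_\lambda\ge0$ and $(1+\lambda\widetilde K)\widetilde k_\lambda=\lambda\widetilde K$. In particular $1+\lambda\widetilde K$ never vanishes, and for $\lambda>0$
\[
\rho_\lambda=\frac{(1+\lambda)\widetilde K}{1+\lambda\widetilde K}
\]
is a characteristic function. As $\lambda\to\infty$ it tends to $\I(\widetilde K\ne0)$, which equals one near the origin. By L\'evy's continuity theorem the limit is continuous, so $\widetilde K$ has no zeros. The compound Poisson exponents $\lambda(1-\rho_\lambda)$ then converge to the continuous real function $\Psi=1/\widetilde K-1$. Hence $\Psi$ is the exponent of a symmetric L\'evy process.
\end{proof}

\subsection{Results on the number of estimators}

We use the following consequence of Fatou's lemma, obtained by passing to almost everywhere convergent subsequences. If $0\le g_n\to g$, $u_n\to u$ and $v_n\to v$ in $L^1$, then
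\begin{equation}\label{eq:fatou}
\liminf_n\int_{\{u_n<v_n\}}g_n\ge\int_{\{u<v\}}g .
\end{equation}
In particular, the supremum defining $\kappa$ may be restricted to $g,h\in C_c^\infty$, and $\kappa$ is lower semicontinuous in $K\in L^1$.

\begin{Lemma}\label{lem:smooth}
Let $\mu_1,\dots,\mu_m$ be nonzero finite measures such that each $K*\mu_j$ has a continuous version. Suppose that $j$ wins on a compact set $E_j$, possibly empty. Then there are bounded $g_j\ge0$ with $\int g_j=\mu_j(\R^d)$ such that $g_j$ has mass at least $\mu_j(E_j)$ on the set where it wins.
\end{Lemma}

\begin{proof}
For small $\delta$, the strict inequalities hold on the $2\delta$-neighborhood of each $E_j$. Let $g_j$ be the convolution of $\mu_j$ with the uniform density on the ball of radius $\delta$. Then $g_j$ wins on the $\delta$-neighborhood of $E_j$, where it has mass at least $\mu_j(E_j)$.
\end{proof}

\begin{Lemma}\label{lem:wiener}
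For every kernel there is a Schwartz function $\chi>0$ with the following property. For each real polynomial $p$ there is a real $\psi_p\in L^1\cap L^\infty$ with $K*\psi_p=p\chi$.
\end{Lemma}

\begin{proof}
Since $K\in L^1$ and $\widetilde K(0)\ne0$, Wiener's local inversion lemma \citep[Ch.~VIII]{Katz} gives $k\in L^1$ with $\widetilde k\widetilde K=1$ on a ball around the origin. Choose $\phi\neq0$ with $\widetilde\phi\in C_c^\infty$ supported in the concentric ball of half the radius, and let $\chi=|\phi|^2*e^{-|x|^2}$. The Fourier transform of $p\chi$ is supported in the original ball. Take $\psi_p=\operatorname{Re}\,(k*(p\chi))$.
\end{proof}

The next lemma is the main construction. It splits one pattern of errors into many nearly identical ones, each of which wins on almost all of its own errors.

\begin{Lemma}[Splitting]\label{lem:split}
Let $\mu$ be a finite measure whose support $E$ is nonempty, compact, and contained in finitely many hyperplanes $\{x_1=c_k\}$. Suppose that $u=K*\mu$ is continuous and that
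\[
u(x+te_1)=u(x)+tD(x)+o(t)\qquad(t\to0)
\]
uniformly in $x\in E$, with $D$ continuous on $E$. Fix $n\ge1$ and $\zeta>0$. For all sufficiently small $r>0$ there are $\phi_1,\dots,\phi_n\ge0$ with $\|\phi_j\|_1+\|\phi_j\|_\infty\le\zeta$ such that, among the measures
\[
\mu_j=\mu(\,\cdot-jre_1)+\phi_j\,dx,\qquad j=1,\dots,n,
\]
the index $j$ wins on $E+jre_1$.
\end{Lemma}

\begin{proof}
Let $\chi$ be as in Lemma \ref{lem:wiener}, and let $c=\min_E\chi>0$. Choose a polynomial $p(x_1)$ with $p(c_k)=0$ and $p'(c_k)=1$ for all $k$. Given $\eta>0$, the Weierstrass theorem provides a polynomial $q$ with $|q\chi-D|\le\eta c/2$ on $E$. Define
\[
\omega_l=lr\,\psi_q+\eta\,(l^2r\,\psi_{\bf 1}-2l\,\psi_p),\qquad\phi_l=\omega_l+\sum_{i=1}^n|\omega_i|\ \ge0,
\]
where ${\bf 1}$ is the constant polynomial. The functions $\psi_{\bf 1}$ and $\psi_p$ do not depend on $\eta$. The norm bound therefore holds if we choose first $\eta$ and then $r$ small.

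The term $\sum_i|\omega_i|$ is common to all indices and does not affect comparisons. Let $V_l$ be $K*\mu_l$ without this term. At $y=x+jre_1$ with $x\in E$ we have $p(y_1)=jr+O(r^2)$. Hence, uniformly in $x$,
\[
V_l(y)=u(x)+(j-l)rD(x)+lr\,q(x)\chi(x)+\eta r\chi(x)(l^2-2lj)+o(r).
\]
For $l\ne j$ it follows that
\begin{align*}
V_l(y)-V_j(y)&=(l-j)\,r\,(q\chi-D)(x)+\eta r\chi(x)(l-j)^2+o(r)\\
&\ge\eta cr/2+o(r),
\end{align*}
which is positive for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
Replacing $h$ by $h+\delta e^{-|x|^2}$ and letting $\delta\to0$ shows that $\int_{\{K*g\le K*h\}}g\le\kappa(K)\int h$. Let $g_i$ have the smallest integral. Then $S_j\subset\{K*g_j\le K*g_i\}$, so each $j\ne i$ contributes at most $\kappa(K)\int g_i$ to the numerator of \eqref{eq:price}. The index $i$ contributes at most $\int g_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
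\emph{Choice of direction.} For a unit vector $e$, let $\xi'$ be the component of $\xi$ orthogonal to $e$. If $d\ge2$, the average of $(1+|\xi'|)^{-d}$ over $e$ is proportional to
\[
\int_0^\pi(1+|\xi|\sin\alpha)^{-d}\sin^{d-2}\alpha\,d\alpha=O\big((1+|\xi|)^{1-d}\big).
\]
By \eqref{eq:S} and Fubini's theorem, some $e$ satisfies
\begin{equation}\label{eq:dir}
\int|\widetilde K(\xi)|(1+|\xi|)(1+|\xi'|)^{-d}d\xi<\infty .
\end{equation}
For $d=1$ this is \eqref{eq:S} itself. Rotate so that $e=e_1$, and write $x=(x_1,x')$.

\emph{Slicing.} Fix nonzero $g,h\ge0$ in $C_c^\infty$ with $\int h=1$. Let $\sigma_s$ be the measure $g(s,x')dx'$ on the hyperplane $\{x_1=s\}$; for $d=1$ it is $g(s)\delta_s$. Uniformly in $s$,
\[
|\widetilde\sigma_s(\xi)|\le C(1+|\xi'|)^{-d},\qquad|\partial_s\widetilde\sigma_s(\xi)|\le C(1+|\xi|)(1+|\xi'|)^{-d}.
\]
By \eqref{eq:dir} and Fourier inversion, $H(x,s)=K*\sigma_s(x)$ has a version with bounded continuous first derivatives in $(x,s)$. It vanishes for $s$ outside a bounded interval. Put $\mu^\lambda=\lambda\sum_{k\in\mathbb Z}\sigma_{k\lambda}$, a finite sum. Then $K*\mu^\lambda\in C^1$. As $\lambda\to0$, these Riemann sums converge uniformly to $\int H(\cdot,s)ds=K*g$, and $\mu^\lambda\to g\,dx$ weakly.

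\emph{Splitting.} Fix $\zeta>0$ and consider the open set $O_\zeta=\{K*g+3\zeta<K*h\}$. Choose $\lambda$ so that $\mu=\mu^\lambda$ is nonzero and satisfies
\[
|K*\mu-K*g|<\zeta,\qquad\mu(O_\zeta)\ge\int_{O_\zeta}g-\zeta .
\]
Apply Lemma \ref{lem:split} with $n=m-1$, and set $\mu_m=h\,dx$. Let $E'=\operatorname{supp}\mu\cap\overline{O_\zeta}$. For $x\in E'$, $j<m$ and small $r$,
\begin{align*}
K*\mu_j(x+jre_1)&\le K*\mu(x)+\zeta<K*g(x)+2\zeta\\
&\le K*h(x)-\zeta<K*h(x+jre_1),
\end{align*}
where the last step uses the uniform continuity of $K*h$. Thus $j$ wins on $E'+jre_1$ among all $m$ measures. Lemma \ref{lem:smooth} gives $C_m(K)\ge(m-1)(\int_{O_\zeta}g-\zeta)$. Let $\zeta\to0$ and take the supremum over $g$ and $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(c)]
Let $k_e$ be the density of $\langle e,Z\rangle$ for $Z\sim K$. We first show that $C_m(K)\ge m$ whenever some $k_e$ is continuous and is differentiable at $0$. Take $e=e_1$.

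Apply Lemmas \ref{lem:split} and \ref{lem:smooth} on $\R$ to the kernel $k_e$, with $\mu=\delta_0$ and $n=m$. We obtain bounded $g_j$ of mass at most $1+\zeta$, each with mass at least $1$ where it wins. This settles $d=1$. For $d\geq2$, let $Q=(0,1)^{d-1}$ and $G_j(x)=N^{1-d}g_j(x_1)\I_Q(x'/N)$. For $z\in Q$, dominated convergence gives
\[
N^{d-1}K*G_j(x_1,Nz)=\int K(y)g_j(x_1-y_1)\I_Q(z-y'/N)\,dy\longrightarrow k_e*g_j(x_1)
\]
as $N\to\infty$. By Fatou's lemma in $(x_1,z)$, the mass of $G_j$ where it wins has lower limit at least $1$. Hence $C_m(K)\ge m/(1+\zeta)$ for every $\zeta>0$.

It remains to find such a direction in each case. The Fourier transform of $k_e$ is $\rho\mapsto\widetilde K(\rho e)$.

If \eqref{eq:S} holds, polar coordinates give an $e$ with $\int_1^\infty\rho|\widetilde K(\rho e)|d\rho<\infty$. Then $k_e\in C^1$.

If $d\ge4$ and $K\in L^2$, they give an $e$ with $\int_1^\infty\rho^3|\widetilde K(\rho e)|^2d\rho<\infty$. Then $\widetilde k_e$ is integrable, so $k_e$ is continuous. By evenness and the Cauchy--Schwarz inequality, for each $N\geq1$,
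\begin{align*}
\frac{\pi|k_e(t)-k_e(0)|}{|t|}&\le\int_0^\infty|\widetilde K(\rho e)|\frac{1-\cos\rho t}{|t|}d\rho\\
&\le N^3|t|+\Big(\int_N^\infty\rho^3|\widetilde K(\rho e)|^2d\rho\int_0^\infty\frac{(1-\cos s)^2}{s^3}ds\Big)^{1/2}.
\end{align*}
Letting $t\to0$ and then $N\to\infty$ gives $k_e'(0)=0$.

Finally, let $d\ge2$ and let $K$ be bounded and radially nonincreasing. Then $K(x)=\int\I(|x|<s)\nu(ds)$ almost everywhere, for a finite measure $\nu$ on $(0,\infty)$ with $\int s^d\nu(ds)<\infty$. Thus $k_e(t)$ is proportional to the continuous function $\int(s^2-t^2)_+^{(d-1)/2}\nu(ds)$. Moreover,
\[
0\le s^{d-1}-(s^2-t^2)_+^{(d-1)/2}\le d\,s^{d-1}\min(1,t^2/s^2)\le d\,|t|\,s^{d-2}.
\]
Dominated convergence gives $k_e'(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matern}]
For $s\le2$, the function $t\mapsto(1+t)^{s/2}-1$ is a Bernstein function vanishing at $0$. Hence $(1+|\xi|^2)^{s/2}-1$ is the exponent of a subordinated Brownian motion, and Theorem \ref{thm:free} applies. For $s>2$, condition \eqref{eq:S} holds.
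\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Formula \eqref{eq:price} holds with $\int w(\cdot,x)g(x)dx$ in place of $K*g$, by the same proof. Choose a vector $e$ with $\langle e,\nabla F(a)\rangle=1$. Put $x_j=a+jre$, and let $D$ be the derivative of $w(a,\cdot)$ at $a$ along $e$. Define
\[
\omega_l=\Big(-\frac{lrD}{\chi_w(a)}+\eta l^2r-2\eta l\,(\varphi-F(a))\Big)f,\qquad\mu_l=\delta_{x_l}+\Big(\omega_l+\sum_i|\omega_i|\Big)dx .
\]
We have $w(x_j,x_l)-w(x_j,x_j)=(l-j)rD+o(r)$ and $F(x_j)-F(a)=jr+o(r)$. Therefore
\[
\int w(x_j,\cdot)\,d(\mu_l-\mu_j)=\eta r\chi_w(a)(l-j)^2+o(r),
\]
and $j$ wins at $x_j$ for small $r$. By continuity of $w$, $\chi_w$ and $F$, we may spread the atoms over small balls so that $j$ wins throughout its ball. The numerator of \eqref{eq:price} is then at least $m$, while each total mass is $1+O(\eta)+O(r)$. This proves $C_m(w)\ge m$.

For a fixed acceptance rate, $w(x_o,x)=\I(|x-x_o|<\epsilon(x_o))$ and $\chi_w$ is constant. The integral of a continuous function over a ball is $C^1$ in the center and radius. By the implicit function theorem $\epsilon(\cdot)$ is $C^1$, and so is $F$ for bounded continuous $\varphi$. Different centers give different balls, so $F$ is nonconstant for some such $\varphi$. Finally, $w=1$ near the diagonal.
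\end{proof}

\subsection{Results on the worst and the best kernel}

The first lemma is a version of the weak-type inequality in \citet{QV}. We include a proof of the form we need.

\begin{Lemma}\label{lem:max}
Let $K$ be a bounded, uniformly continuous kernel with $K(0)>0$. Suppose that every finitely supported measure $\gamma$ with $K*\gamma\le1$ on its support satisfies $K*\gamma(0)\le c$. Then $\kappa(K)\le c$.
\end{Lemma}

\begin{proof}
By translation, such measures satisfy $K*\gamma\le c$ everywhere. Let $S$ be a compact subset of $\{K*g<K*h\}$, where $\int h=1$, and let $E\subset S$ be a finite $\delta$-net of $S$. Minimize $\frac12\int K*\gamma\,d\gamma-\gamma(E)$ over measures on $E$. A minimizer exists because $K\ge0$ and $K(0)>0$. The first-order conditions give $K*\gamma\ge1$ on $E$, with equality on the support of $\gamma$.

Choose $\rho>0$ such that $K(x)\ge K(0)/2$ for $|x|\le\rho$. Every set of diameter at most $\rho$ has $\gamma$-mass at most $2/K(0)$, so $\gamma(E)$ is bounded independently of $\delta$. By uniform continuity, $K*\gamma\ge1-o(1)$ on $S$ as $\delta\to0$. Hence
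\[
(1-o(1))\int_Sg\le\int K*g\,d\gamma\le\int K*h\,d\gamma=\int h\,(K*\gamma)\le c .
\]
Let $\delta\to0$ and take the supremum over $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abc}]
\emph{Upper bound.} By Theorem \ref{thm:linear}(a), it suffices to show that $\kappa(K)\le\tau_d$ for radially nonincreasing $K$. By lower semicontinuity, we may assume that $K$ is continuous with compact support. We verify the hypothesis of Lemma \ref{lem:max} by Ugaheri's cone argument.

If $\gamma$ has an atom at $0$, then $K*\gamma(0)\le1$. Otherwise, select an unassigned atom $z$ of smallest norm, assign to it all unassigned atoms $x$ at an angle of at most $60^\circ$ from $z$, and repeat. Each such $x$ satisfies
\[
|x-z|^2\le|x|^2+|z|^2-|x||z|\le|x|^2 .
\]
The atoms assigned to $z$ therefore contribute at most $K*\gamma(z)\le1$ to $K*\gamma(0)$. The selected atoms have pairwise angles greater than $60^\circ$, so there are at most $\tau_d$ of them.

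\emph{Lower bound.} Take $\epsilon=1$ and unit vectors $v_1,\dots,v_{\tau_d}$ with pairwise distances greater than $1$. Choose $\rho<1$ with $\rho|v_a-v_b|>1$ for $a\ne b$. Since
\[
|sv_a-tv_b|^2=(s-t)^2+st|v_a-v_b|^2,
\]
points of norm at least $\rho$ on different rays are more than $1$ apart. Choose
\[
\rho<s_2<r_2<s_3<\dots<s_m<r_m<1,
\]
and put $z_{a,j}=r_jv_a$ and $y_{a,j}=(1+s_j)v_a$. Then $|y_{a,j}-z_{a,i}|$ is less than $1$ for $j\le i$ and greater than $1$ for $j>i$.

For small $\eta>0$, let $b_{l,1}=0$ and $b_{l,j}=\eta(2j-\I(j=l))$ for $j\ge2$. These numbers increase in $j$. Define $\mu_1=\delta_0$ and, for $l\ge2$,
\[
\mu_l=\sum_{a=1}^{\tau_d}\Big((1-3m\eta)\,\delta_{z_{a,l}}+\sum_{j=2}^m(b_{l,j}-b_{l,j-1})\,\delta_{y_{a,j}}\Big).
\]
The unit ball around $z_{a,i}$ has $\mu_1$-mass $1$, and $\mu_l$-mass $1-3m\eta+b_{l,i}<1$ for $l\geq2$. So $i$ wins at $z_{a,i}$. The unit ball around $0$ has $\mu_l$-mass $\tau_d(1-3m\eta)>1$ for $l\geq2$, so $1$ wins at $0$. No atom lies on the boundary of any of these balls, and the comparisons are unchanged when all atoms are spread over sufficiently small balls. The ratio in \eqref{eq:price} is then at least $1+(m-1)\tau_d(1-3m\eta)$. Let $\eta\to0$.
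\end{proof}

\begin{Lemma}\label{lem:gauss}
The Gaussian kernel has $\kappa(K)\le(4/3)^{d/2}$.
\end{Lemma}

\begin{proof}
The hypothesis of Lemma \ref{lem:max} does not depend on the normalization of $K$, so take $K(x)=e^{-|x|^2/2}$. Let $\gamma$ be as in that lemma, and put $\alpha=\sqrt K\,\gamma$ and $A=K*\gamma(0)=\int\sqrt K\,d\alpha$. The form $\langle\alpha,\beta\rangle=\int K*\alpha\,d\beta$ on signed measures is positive semidefinite. Since $2\sqrt{K(x)K(y)}\le K(x)+K(y)$,
\[
\langle\alpha,\alpha\rangle\le\int K\,(K*\gamma)\,d\gamma\le A .
\]
For $\beta=\pi^{-d/2}K\,dx$, direct calculation gives $K*\beta=\sqrt K$ and $\langle\beta,\beta\rangle=(4/3)^{d/2}$. Hence $A^2=\langle\alpha,\beta\rangle^2\le A\,(4/3)^{d/2}$.
\end{proof}

\begin{Lemma}\label{lem:lower}
Every kernel in $L^2$ has $\kappa(K)\ge\frac14(4/3)^{d/2}$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a bound from one level set.} Fix $t>0$ such that $A=\{K>t\}$ has positive volume $|A|$, and let $\mathcal E=|A|^{-2}\int_A\int_AK(x-y)\,dx\,dy$. For $\delta>0$, minimize
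\[
\Phi(g)=\tfrac12\int g\,(K*g)+\tfrac\delta2\int g^2-t\int g
\]
over nonnegative $g\in L^2(A)$. A minimizer exists, because $\Phi$ is coercive on this cone and convolution with $K$ is a Hilbert--Schmidt operator on $L^2(A)$. It satisfies $K*g+\delta g=t$ almost everywhere on $\{g>0\}$, so $\Phi(g)=-\frac t2\int g$. Comparison with the best multiple of $\I_A$ gives
\[
\int g\ge\frac t{\mathcal E+\delta/|A|}.
\]
On $\{g>0\}$ we have $K*g<t<K$. If $h_n$ is an approximate identity, then $K*h_n\to K$ in $L^1$, and \eqref{eq:fatou} gives $\kappa(K)\ge\int g$. Letting $\delta\to0$ yields $\kappa(K)\ge t/\mathcal E$.

\emph{Step 2: choice of the level.} Let $N=\sup_{s>0}s\,|\{K>s\}|^{2/3}$, so that $0<N\le\|K\|_{3/2}<\infty$. The symmetric decreasing rearrangement of $K$ is at most $N(v_d|x|^d)^{-2/3}$, where $v_d$ is the volume of the unit ball. Riesz's inequality \citep[Theorem 3.7]{LL} states that $\iint a(x)b(x-y)c(y)\,dx\,dy$ does not decrease when the nonnegative functions $a,b,c$ are replaced by their rearrangements. It gives
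\[
\mathcal E\le N|A|^{-2/3}\Lambda_d,\qquad\Lambda_d=\E|U-V|^{-2d/3},
\]
with $U,V$ independent and uniform on the unit ball. Taking the supremum over $t$ in Step 1 yields $\kappa(K)\ge1/\Lambda_d$.

\emph{Step 3: the constant.} The density of $U-V$ at $z$ is $\P(2|U_1|>|z|)/v_d$, and $U_1^2\sim\operatorname{Beta}(\frac12,\frac{d+1}2)$. Therefore
\[
\Lambda_d=3\,\E\big[(2|U_1|)^{d/3}\big]=3\cdot2^{d/3}\,\frac{\Gamma(\frac d2+1)\,\Gamma(\frac d6+\frac12)}{\sqrt\pi\ \Gamma(\frac{2d}3+1)} .
\]
Write $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{b(x)}$, where Binet's function $b$ is convex. The duplication formula gives $\Gamma(x+\frac12)=\sqrt{2\pi}\,(x/e)^xe^{b(2x)-b(x)}$. Substituting,
\[
\Lambda_d=3\sqrt{3/2}\ (3/4)^{d/2}\,e^{b(d/3)+b(d/2)-b(d/6)-b(2d/3)} .
\]
The last exponent is nonpositive by convexity, and $3\sqrt{3/2}<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
For $d\le3$, the Mat\'ern kernel $K_2$ is in $L^2$ by Plancherel's theorem, and has price one by Corollary \ref{cor:matern}.

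Let $d\ge4$ and $K\in L^2$. Theorem \ref{thm:linear}(c) gives $C_m(K)\ge m$. For $d=4$ this is the whole lower bound, since $\frac14(4/3)^2<1$. For $d\ge5$, condition \eqref{eq:S} holds, and the remaining term follows from Theorem \ref{thm:linear}(b) and Lemma \ref{lem:lower}. The upper bound follows from Theorem \ref{thm:linear}(a) and Lemma \ref{lem:gauss}.
\end{proof}

\subsection{Results on the random center}

\begin{proof}[Proof of Proposition \ref{prop:noisy}]
Given $Y$, the observation $X_o$ has density proportional to $K(Y-x)f(x)$ and is independent of the validation sample. Hence $\E[\ell_{\widehat J}(X_o)]=\E[L_Y^K(\widehat f_{\widehat J})]$ and $\E[L^K_Y(\widehat f_j)]=R_j$.

Let $i$ minimize $R_j$, and put $\Delta_j=\widehat L_j-\widehat L_i$. Each summand in \eqref{eq:est} lies in $[-2M,M]$. Given $Y$, $\Delta_j$ is thus an average of $B'$ independent terms in $[-3M,3M]$, with mean $L_Y^K(\widehat f_j)-L_Y^K(\widehat f_i)$. Since $\Delta_{\widehat J}\le0$,
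\[
L_Y^K(\widehat f_{\widehat J})-L_Y^K(\widehat f_i)\le\max_j\big(\E[\Delta_j|Y]-\Delta_j\big).
\]
By Hoeffding's lemma, each variable in the maximum is conditionally sub-Gaussian with variance proxy $9M^2/B'$. The expected maximum is therefore at most $3M\sqrt{2\log m/B'}$.
\end{proof}

\end{document}
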